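# A Short Proof of the Approximability of Constant-horizon Constrained POMDP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constrained and chance-constrained partially observable Markov decision processes, (C)C-POMDP, ask for a policy of maximum expected reward under a bound on expected penalty or on failure probability. Khonji, Jasour and Williams gave a Fully Polynomial Time Approximation Scheme (FPTAS) for deterministic policies with a constant horizon. It solves a knapsack problem on And-Or trees with $n$ And nodes in $O(n^3/\epsilon)$ time. We give a short, self-contained proof of this theorem with the same generality and running time. When a solution is built in depth-first order, its last node alone determines which nodes may come next. One recurrence on lists of solutions therefore suffices, with no exact dynamic program, no rounded instance and no preliminary estimate of the optimum.

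## 1 Introduction

Planning with noisy actions and sensors is commonly modeled as a *partially observable Markov decision process* (POMDP) [Kaelbling *et al.*, 1998]. Missions often come with a resource or safety requirement as well as a reward. A *constrained* POMDP (C-POMDP) bounds an expected penalty [Poupart *et al.*, 2015], and a *chance-constrained* POMDP (CC-POMDP) bounds the probability of failure [Santana *et al.*, 2016].

Khonji *et al.* [2019] showed that both problems are NP-Hard at horizon two, yet admit an FPTAS for every constant horizon. The FPTAS is their main result (Theorem 5.4 and Corollary 5.5 there), and it has two layers. The first is an exact dynamic program on partially expanded subtrees, with a three-index table and four update rules, extending [Johnson and Niemi, 1983]. The second, whose analysis they omit, rounds the rewards on a scale set by the largest one. The usual analysis needs that reward to be at most the optimum, so unaffordable nodes must first be removed.

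Related methods also pair a structured dynamic program with rounding. Kumabe *et al.* [2018] extend exact tree-knapsack programs to constraints given by tree automata. For fully observable models, Khonji [2022] solves a knapsack problem inside each discretized Bellman update. McMahan [2024] handles arbitrary horizons by augmenting states with rounded value demands, in time cubic in $1/\epsilon$. Khonji [2023] extends the POMDP model to durative actions; we know that article only from its abstract.

This note replaces both layers by one recurrence, Eqn. (4). The tree enters the analysis only through Lemma 5.2, which says that partial solutions with the same last node have the same continuations. The approximation guarantee is then an induction along the nodes of one optimal solution, just as for ordinary knapsack.

The ingredients are classical. Depth-first order was used for tree knapsack in [Johnson and Niemi, 1983; Cho and Shaw, 1997] and for And-Or trees in [Khonji *et al.*, 2019]. Lemma 5.2 is an And-Or version of *rightmost expansion* from tree mining [Asai *et al.*, 2002; Zaki, 2002]. Lists are shortened by the *interval partitioning* of Sahni [1977], a method also used for constrained paths [Hassin, 1992]. Our contribution is the short proof obtained by combining them. It uses no external result except the NP-hardness of knapsack in Sec. 4.

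Sec. 2 defines the problems, and Sec. 3 expresses them in linear form. Sec. 4 recalls the hardness result, which is not needed afterwards. Sec. 5 proves the main theorem.

## 2 Problem Definition

**Definition 2.1** ((C)C-POMDP). *An instance has finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations; transition probabilities $T(s,a,s')$; observation probabilities $O(o,s)$; rewards $U(s,a)\ge0$; an initial distribution $b_0$; and a constant horizon $h$. A C-POMDP also has penalties $U'(s,a)\ge0$ and a bound $C'$. A CC-POMDP instead has risky states $\mathcal R\subseteq\mathcal S$ and a bound $\Delta$.*

An *action history* is a sequence $a_1o_1\cdots o_{t-1}a_t$ with $1\le t\le h$. Deleting its last action gives an *observation history*, which may be the empty sequence $0$. The number of action histories is

$$n=\sum_{t=1}^h|\mathcal A|^t|\mathcal O|^{t-1}\le h\,|\mathcal A|^h|\mathcal O|^{h-1}.$$

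**Definition 2.2.** *A conditional plan is a set of action histories that contains at most one extension $qa$ of each observation history $q$, and contains every action history that is a prefix of one of its members.*

A run starts in $s_0\sim b_0$ with the empty history. At step $t$, if the plan extends the current history by an action $a_t$, the run incurs $U(s_{t-1},a_t)$ and $U'(s_{t-1},a_t)$, moves to $s_t\sim T(s_{t-1},a_t,\cdot)$, and observes $o_t\sim O(\cdot,s_t)$. Otherwise it stops. Thus plans may end early, as in [Khonji *et al.*, 2019]. Remark 2 treats plans that must reach the horizon.

A plan is *feasible* if its expected total penalty is at most $C'$ (for C-POMDP), or if its *risk*, the probability that the run visits $\mathcal R$, is at most $\Delta$ (for CC-POMDP). We seek a feasible plan with the largest expected total reward, $\mathrm{OPT}$. Given $\epsilon\in(0,1)$, an *FPTAS* returns a feasible solution of value at least $(1-\epsilon)\mathrm{OPT}$ in time polynomial in the input size and $1/\epsilon$. Running times count arithmetic operations, including floors.

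## 3 Linear Formulation for (C)C-POMDP

The following linearization is known [Aras *et al.*, 2007; Khonji *et al.*, 2019]. Unnormalized probabilities give it directly.

**Lemma 3.1.** *In $O(n|\mathcal S|^2)$ time one can compute numbers $u_{qa},r_{qa}\ge0$ and $C$ such that every plan $X$ has expected reward $\sum_{qa\in X}u_{qa}$, and is feasible if and only if $\sum_{qa\in X}r_{qa}\le C$.*

*Proof.* Set $f_0=g_0=b_0$ and

$$f_{qao}(s')=O(o,s')\sum_{s\in\mathcal S}f_q(s)T(s,a,s'),\qquad g_{qao}(s')=O(o,s')\sum_{s\notin\mathcal R}g_q(s)T(s,a,s').$$

A run produces only action histories in $X$. Let $qa\in X$. By induction on the length of $q$, the run produces $q$ and is then in state $s$ with probability $f_q(s)$. It does so with all earlier states outside $\mathcal R$ with probability $g_q(s)$. By linearity of expectation we may take

$$u_{qa}=\sum_{s\in\mathcal S}f_q(s)U(s,a).\tag{1}$$

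For C-POMDP, define $r_{qa}$ in the same way from $U'$, and let $C=C'$. For CC-POMDP, the run enters $\mathcal R$ for the first time through the last action of $qa$ with probability

$$r_{qa}=\sum_{s\notin\mathcal R}\ \sum_{s'\in\mathcal R}g_q(s)T(s,a,s').\tag{2}$$

These events, together with $s_0\in\mathcal R$, partition the event of visiting $\mathcal R$. So we take $C=\Delta-\sum_{s\in\mathcal R}b_0(s)$. Each history needs $O(|\mathcal S|^2)$ operations. □

If rewards should cease after a failure, replace (1) by $\sum_{s\notin\mathcal R}g_q(s)U(s,a)$. If $C<0$, no plan is feasible, so we assume $C\ge0$.

## 4 Hardness of (C)C-POMDP

For completeness we include the reduction of Khonji *et al.* [2019], with different constants.

**Theorem 4.1.** *(C)C-POMDP is NP-Hard, even with $h=2$, one action and fully observed states.*

*Proof.* Take a knapsack instance with values $v_1,\dots,v_k$, positive weights $w_1,\dots,w_k$ of sum $W$, and capacity $P\le W$. The only action $a$ moves the initial state to a uniformly random state $i\in\{1,\dots,k\}$. From $i$, it leads to an absorbing risky state with probability $w_i/W$ and otherwise stays at $i$. Let $U(i,a)=kv_i$ and $U'(i,a)=w_i/W$, with both functions zero elsewhere, and let $\Delta=C'=P/(kW)$.

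In Lemma 3.1, the history $\langle a,i,a\rangle$ has $u=v_i$ and $r=w_i/(kW)$, and all other coefficients vanish. Any set of these histories forms a plan together with $\langle a\rangle$. Hence $\mathrm{OPT}$ equals the knapsack optimum. □

## 5 Algorithm

The main theorem concerns the more general *multiple-choice precedence constrained knapsack problem* of [Khonji *et al.*, 2019].

**Definition 5.1** (MPKP). *The input is a capacity $C\ge0$ and a tree of And nodes and Or nodes, rooted at an Or node. Each node $j$ has a value $u_j\ge0$ and a weight $r_j\ge0$, both zero at Or nodes. A selection is a set $X$ of nodes that contains the root, the parent of each of its other nodes, and at most one child of each Or node. It is feasible if $r(X)=\sum_{j\in X}r_j\le C$. The goal is a feasible selection maximizing $u(X)=\sum_{j\in X}u_j$.*

The depth and degrees are arbitrary. Let the tree have $N$ nodes, of which $n\ge1$ are And nodes. We may assume that every Or node has an And child, so that $N\le2n$. (Otherwise, contract the edges between Or nodes and then delete Or leaves. The selectable sets of And nodes do not change.)

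### 5.1 Extending a Selection

Number the nodes $1,\dots,N$ in depth-first preorder, so that every subtree is an interval starting at its root. The *last node* of a selection is its largest element. For a node $j>1$ with parent $p$, define

$$I_j=\begin{cases}\{p\}&\text{if $p$ is an Or node,}\\ \{p,p+1,\dots,j-1\}&\text{if $p$ is an And node.}\end{cases}$$

**Lemma 5.2.** *Let $X$ be a selection with last node $i<j$. Then $X\cup\{j\}$ is a selection if and only if $i\in I_j$.*

*Proof.* Let $p$ be the parent of $j$. If $i<p$, then $p\notin X$, so $j$ cannot be added. If $i=p$, then $X$ contains $p$ and none of its children, so $j$ can be added. If $p<i<j$, then $i$ is a proper descendant of $p$, so $X$ contains both $p$ and a child of $p$. In this case $j$ can be added exactly when $p$ is an And node. □

### 5.2 FPTAS

Let $B=\lceil N/\epsilon\rceil$. Given a list $F$ of feasible selections with largest value $\mu$, partition $[0,\mu]$ into $B$ intervals of equal length (a single interval if $\mu=0$). The list $\mathrm{Trim}(F)$ keeps, for each interval, one lightest member of $F$ whose value lies in that interval, if there is any. An empty list stays empty. Since $\mu\le\mathrm{OPT}$, every $X\in F$ has a substitute $Y\in\mathrm{Trim}(F)$ with

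$$r(Y)\le r(X)\quad\text{and}\quad u(Y)\ge u(X)-\mathrm{OPT}/B.\tag{3}$$

> **Algorithm 1.** Let $L_1$ consist of the selection $\{1\}$. For $j=2,\dots,N$, compute
>
> $$L_j=\mathrm{Trim}\big\{X\cup\{j\}\ :\ i\in I_j,\ X\in L_i,\ r(X)+r_j\le C\big\}.\tag{4}$$
>
> Return a selection of largest value in $L_1\cup\dots\cup L_N$.

**Theorem 5.3.** *Algorithm 1 is an FPTAS for MPKP with running time $O(n^3/\epsilon)$.*

*Proof.* By Lemma 5.2, every set formed in (4) is a feasible selection with last node $j$. So the output is feasible, and (3) applies at every step.

Let $1=j_1<\dots<j_k$ be the nodes of an optimal selection, and let $Z_t=\{j_1,\dots,j_t\}$. Parents precede their children, so each $Z_t$ is a selection. Hence $j_t\in I_{j_{t+1}}$ by Lemma 5.2. We claim that $L_{j_t}$ contains a selection $X_t$ with

$$r(X_t)\le r(Z_t)\quad\text{and}\quad u(X_t)\ge u(Z_t)-t\cdot\mathrm{OPT}/B.$$

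Take $X_1=\{1\}$. Given $X_t$, the set $X_t\cup\{j_{t+1}\}$ has weight at most $r(Z_{t+1})\le C$, so it is formed in (4) for $j=j_{t+1}$. Its substitute from (3) serves as $X_{t+1}$. This proves the claim. Since $k\le N\le\epsilon B$, we get $u(X_k)\ge(1-\epsilon)\mathrm{OPT}$.

Store each selection as its value, its weight, its last node and a pointer to the selection it extends. Every list has at most $B$ members, so each step forms at most $NB$ selections, in constant time each. Trimming takes one pass to find $\mu$ and one pass to fill an array of $B$ cells. The total time is $O(N^2B)=O(n^3/\epsilon)$. Stored values and weights are sums of at most $N$ input numbers, so the bit complexity on rational input is also polynomial. □

**Corollary 5.4.** *Constant-horizon (C)C-POMDP has an FPTAS. It runs in $O\big(\frac1\epsilon|\mathcal A|^{3h}|\mathcal O|^{3(h-1)}\big)$ time once the coefficients of Lemma 3.1 are computed.*

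*Proof.* Form the prefix tree of all histories, with observation histories as Or nodes and action histories as And nodes. The And nodes of a selection form a plan. Conversely, a plan becomes a selection when we add the root and the parents of its members. Apply Theorem 5.3 with the numbers from Lemma 3.1. □

This is the bound of [Khonji *et al.*, 2019], where the coefficients are likewise taken as precomputed. The same argument gives two further results on the history tree.

**Remark 1** (Quadratic time). Or nodes have no weight, so some optimal selection contains all children of each of its And nodes. If an Or node $j$ of this selection has an immediately preceding sibling $j'$, then $j'$ is also selected. For every Or node $j$ with such a sibling, we may therefore shrink $I_j$ to $\{j',\dots,j-1\}$, the subtree of $j'$, and the proof of Theorem 5.3 is unchanged. All other $I_j$ are singletons. Each node lies in at most $2h$ subtrees, so $\sum_j|I_j|\le(2h+1)N$. The time drops to $O(hNB)=O\big(\frac1\epsilon|\mathcal A|^{2h}|\mathcal O|^{2(h-1)}\big)$.

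**Remark 2** (Full-horizon plans). Call a selection *full* if it contains all children of its And nodes and one child of each of its Or nodes. This requirement can be removed by the standard device of reduced costs. Let $c(j)=r_j+\sum_kc(k)$ at And nodes and $c(j)=\min_kc(k)$ at Or nodes, where $k$ ranges over the children of $j$. Give each And node $k$ with parent $p$ the new weight $r'_k=c(k)-c(p)\ge0$. For a full selection $X$, telescoping gives

$$c(1)=\sum_{j\in X}\Big(c(j)-\sum_{k\in X\text{ child of }j}c(k)\Big)=r(X)-r'(X).$$

Any selection extends to a full one by taking a child of least $c$ wherever a choice is missing. This preserves $r'$ and does not lower the value. So it suffices to run Algorithm 1 with weights $r'$ and capacity $C-c(1)$, and then extend its output. If $C<c(1)$, no full selection is feasible.

## 6 Conclusion

In depth-first order, the precedence and choice constraints of a conditional plan become a condition on consecutive nodes. The FPTAS of Khonji *et al.* [2019] then follows from one list recurrence and one induction, for arbitrary And-Or trees and within the original time bound.
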